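# Necessary and sufficient conditions for capacity inequalities to induce facets of the vehicle routing polytope

Claude

*Autonomous unpublished manuscript*

Let CVRP be the polytope of the capacitated vehicle routing problem on a complete graph with exactly $k$ routes, and let $R(W)$ be the least number of routes that visit a client set $W$ in a feasible solution. Cornuéjols and Harche gave a sufficient condition for the capacity inequality $x(\delta(W))\ge 2R(W)$ to induce a facet of CVRP, and asked for a necessary and sufficient one. We give such a condition for arbitrary demands. It follows from a formula that expresses the dimensions of the polytope and of the face in terms of bin packings alone. For fleets with enough spare capacity, and demands of at most half the vehicle capacity, it reduces to conditions on the packings of $W$. For divisible demands of at most one third of the capacity, it takes a closed form. This settles a unit demand case that the same authors left open. For integer data, the condition can be tested in pseudopolynomial time when $k$ is fixed, and testing it is both NP-hard and coNP-hard for $k=3$.

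*Key words:* Vehicle routing, polytope, facet, capacity inequality, bin packing.

## 1. Introduction

In the capacitated vehicle routing problem, identical vehicles leave a depot, serve clients with known demands and return, at minimum total cost. The leading exact methods rest on linear programming relaxations. Among their main cutting planes are the capacity inequalities, which bound from below the number of vehicles entering a set of clients; see Augerat [3], Naddef and Rinaldi [15], and Lysgaard, Letchford and Eglese [14]. Diarrassouba [10] showed that separating the rounded form of these inequalities is NP-hard. Here we ask which of them induce facets.

For the traveling salesman problem, the answer is due to Grötschel and Padberg [12]. For vehicle routing, much of the polyhedral work concerns equal demands. Araque [1] and Araque, Hall and Magnanti [2] treat a fleet of free size. Campos, Corberán and Mota [5] use a formulation with two binary variables for each depot edge. Bektaş, Gouveia, Martínez-Sykora and Salazar-González [4] add a lower bound on the number of clients per route. The work closest to ours is that of Cornuéjols and Harche [9], who allow arbitrary demands and fix the number of routes. We adopt their setting.

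Let $G=(V,E)$ be the complete graph on a depot $v_0$ and a set $N$ of $n$ clients. Client $v$ has demand $d_v>0$, and there are $k$ vehicles of capacity $C$. For $S\subseteq N$, let $E(S)$ and $\delta(S)$ be the sets of edges with two ends and one end in $S$, respectively. Let $d(S)=\sum_{v\in S}d_v$ and $\bar S=N\setminus S$. For an edge set $K$, let $x(K)=\sum_{e\in K}x_e$. The largest demand is denoted by $D$.

A *$k$-partition* is a partition of $N$ into $k$ nonempty *blocks*, each of demand at most $C$. A *tour* (a simple $k$-tour in [9]) consists of one simple cycle on $S\cup\{v_0\}$ for each block $S$ of a $k$-partition. A block with one client uses its depot edge twice. The polytope CVRP is the convex hull of the incidence vectors of the tours. We assume that a $k$-partition exists and that $n>k$, since otherwise CVRP is empty or a point.

For $W\subseteq N$, let $r(W)$ be the least number of sets of demand at most $C$ into which $W$ can be partitioned. Let $R(W)$ be the least number of blocks meeting $W$ in a $k$-partition. A $k$-partition attaining $R(W)$ is *tight* relative to $W$. The *capacity inequality* is

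$$x(\delta(W))\ge 2R(W). \tag{1}$$

It is an equation when $|W|\le 1$ or $W=N$. For $2\le |W|\le n-1$, Theorem 2.11 of [9] states that (1) induces a facet if every three clients lie in a common block of some tight $k$-partition. This hypothesis forces CVRP to have the largest possible dimension, $|E|-|V|$.

Two questions about (1) are left open in [9]. The first asks for a necessary and sufficient condition. The second concerns unit demands and $|W|=pC-1$ for an integer $p$. According to [9], facets of this size were obtained in [1] and [5] for the polytopes studied there. We know of no answer to either question for CVRP.

Our main result, Theorem 2.5, answers the first question for every instance. We define an integer $\Delta(W)$ from the tight $k$-partitions and show that (1) induces a face of dimension $|E|-|V|-\Delta(W)$. Hence it induces a facet exactly when $\Delta(W)=\Delta(\emptyset)+1$. The order of the clients on the routes plays no part in $\Delta(W)$. Its definition does involve the rank of a matrix with one row for each tight $k$-partition.

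Section 3 treats integer data with $2D\le C$ and $d(N)<k(C-D+1)$, where only the packings of $W$ have to be examined. Section 4 gives a closed form for divisible demands with $3D\le C$ and any fleet size, and answers the second question. Section 5 deals with the complexity of the criterion. Section 6 contains two examples.

## 2. Basic properties and the facet criterion

Every client has degree 2 in a tour, so deleting the coordinates of the depot edges maps CVRP onto an affinely equivalent polytope. This projection is used in [2], and by Queyranne and Wang [17] for the traveling salesman problem. From now on we work in $\mathbb R^{E(N)}$, and all edges are edges of $E(N)$.

A tour is then a system of $k$ paths, possibly single nodes, whose node sets form a $k$-partition. It has $n-k$ edges. We have $|E|-|V|=\binom n2-1$, and (1) becomes

$$x(E(W))\le |W|-R(W).$$

Let $F_W$ be the face induced by (1), and call its tours *tight*. For a tour $x$, the number $|W|-x(E(W))$ counts the maximal subpaths contained in $W$. Therefore a tour is tight if and only if its $k$-partition is tight and the clients of $W$ are consecutive on each path. Every tight $k$-partition gives at least one tight tour. For $W=\emptyset$, every tour is tight and $F_\emptyset=\mathrm{CVRP}$.

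**Definition 2.1.** Fix $W\subseteq N$. The edges of $E(W)$ are *inner* and the others are *outer*. An edge is *usable* if its ends lie in a common block of a tight $k$-partition.

Let $u,v,w$ be distinct clients such that either $v\notin W$ or $u,v,w\in W$. The edges $uv$ and $vw$ are *linked* if $N\setminus\{v\}$ has a partition into $k$ nonempty sets such that

(i) adding $v$ to the set containing $u$ gives a tight $k$-partition, and

(ii) adding $v$ instead to the set containing $w$ gives a tight $k$-partition.

The sets containing $u$ and $w$ may coincide. The *classes* are the equivalence classes of usable edges generated by the links.

Linked edges are usable, and they are both inner or both outer. Grouping edges by exchanges is a familiar device. It appears in Chvátal's argument with critical edges [7] and in the $f$-adjacency used in [9].

**Lemma 2.2.** *If $uv$ and $vw$ are linked, then there is a tight tour containing $uv$ in which replacing $uv$ by $vw$ gives another tight tour.*

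**Proof.** In the partition of Definition 2.1, let $S$ contain $u$ and let $T$ contain $w$. On every other set, fix a path in which the clients of $W$ are consecutive.

*Case 1.* $S\ne T$. Take a path on $S$ ending at $u$, with the clients of $W$ last if $u\in W$ and first otherwise. Take a path on $T$ ending at $w$ in the same way. Attach $v$ either to $u$ or to $w$.

*Case 2.* $S=T$ and $u,w\in W$. Fix a path $Q$ on $S\cap W$ with ends $u$ and $w$. Visit the clients of $S\setminus W$, then $v$, and then $Q$ in either direction.

*Case 3.* $S=T$ and one of $u,w$, say $w$, is not in $W$. Then $v\notin W$. Take a path on $S$ that starts at $u$, visits the remaining clients of $S\cap W$, then the remaining clients of $S\setminus W$, and ends at $w$. Attach $v$ to either end.

In each case the clients of $W$ are consecutive on every path of both tours. □

**Lemma 2.3.** (a) *Let $X$ be a block of a tight $k$-partition, or a set of at least three clients any three of which lie in a common block of some tight $k$-partition. Then the edges of $E(X)$ are usable, the inner ones lie in one class, and the outer ones lie in one class.*

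(b) *Suppose that $W\neq\emptyset$, that $|\bar W|\ge2$, and that $uv$ and $vw$ are linked for all $u\in W$ and all distinct $v,w\in\bar W$. Then the outer edges form one class.*

**Proof.** In (a), any two adjacent edges of $E(X\cap W)$ are linked, which proves the statement on inner edges. For $v\in X\setminus W$, any two edges of $E(X)$ at $v$ are linked. Every outer edge of $E(X)$ has an end in $X\setminus W$, and two clients of $X\setminus W$ share an edge. Hence the outer edges lie in one class. In (b), all edges at a client $v\in\bar W$ lie in one class, and the same argument applies. □

Let $K_1,\dots,K_q$ be the classes. The *profile* of a tight $k$-partition is the vector in $\mathbb Z^q$ obtained as follows. For each block $S$, put $s=\max\{|S\cap W|-1,0\}$. The block contributes $s$ to the class containing the inner edges of $E(S)$, and $|S|-1-s$ to the class containing its outer edges. If $E(S)$ has no edge of one kind, the corresponding contribution is zero.

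Let $\rho$ be the rank of the matrix whose rows are the profiles, and let $z$ be the number of edges that are not usable. Define

$$\Delta(W)=z+q-\rho. \tag{2}$$

**Theorem 2.4.** *For every $W\subseteq N$, we have $\dim F_W=|E|-|V|-\Delta(W)$. In particular, $\dim\mathrm{CVRP}=|E|-|V|-\Delta(\emptyset)$.*

**Proof.** Let $A$ be the set of usable edges. The face $F_W$ lies in the coordinate subspace $\mathbb R^A$. Define $\varphi:\mathbb R^A\to\mathbb R^q$ by $\varphi(x)=(x(K_1),\dots,x(K_q))$.

The kernel of $\varphi$ has dimension $|A|-q$. It is spanned by the differences of the unit vectors of linked edges. By Lemma 2.2, each of these is a difference of two points of $F_W$. Hence

$$\dim F_W=|A|-q+\dim\varphi(F_W).$$

The map $\varphi$ sends a tight tour to the profile of its $k$-partition, so $\varphi(F_W)$ is the convex hull of the profiles. The entries of each profile add up to $n-k>0$. Thus $\dim\varphi(F_W)=\rho-1$. Since $|A|=\binom n2-z$, the formula follows. □

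Comparing the two dimensions gives the criterion.

**Theorem 2.5.** *For arbitrary demands and every $W\subseteq N$, the inequality $x(\delta(W))\ge2R(W)$ induces a facet of CVRP if and only if $\Delta(W)=\Delta(\emptyset)+1$.* □

**Corollary 2.6.** *Suppose that, relative to $W$, every edge is usable and there are two classes. Suppose also that some block of a $k$-partition contains two clients of $W$ and a client of $\bar W$. Then (1) induces a facet, and $\dim \mathrm{CVRP}=|E|-|V|$.*

**Proof.** We have $\Delta(W)\le1$. Visiting the client of $\bar W$ between the two clients of $W$ gives a tour that is not tight. Hence $0\le\Delta(\emptyset)<\Delta(W)$. □

Lemma 2.3(a) with $X=N$ shows that Theorem 2.11 of [9] is a special case of this corollary.

The next lemma is used in Sections 3 and 4. Let $L(W)$ be the space of vectors $a\in\mathbb R^{E(N)}$ such that $ax$ is constant on $F_W$. By Lemma 2.2, every $a\in L(W)$ is constant on each class.

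**Lemma 2.7.** *Let $2\le|W|\le n-1$. Suppose that any two adjacent edges are linked relative to $\emptyset$. Then $\Delta(\emptyset)=0$, and the following hold relative to $W$.*

(a) *Inequality (1) induces a facet if and only if every $a\in L(W)$ is constant on the inner edges and constant on the outer edges.*

(b) *If some outer edge is not usable, then (1) does not induce a facet. This happens whenever $|\bar W|\le k-r(W)$.*

(c) *If $r(W)=k$, then the inner edges form one class and the outer edges form one class.*

**Proof.** Relative to $\emptyset$, we have $z=0$ and $q=\rho=1$.

(a) The space $L(W)$ has dimension $\Delta(W)+1$. It contains the characteristic vectors of the sets of inner and of outer edges. By Theorem 2.5, (1) induces a facet exactly when these two vectors span it.

(b) The unit vector of an edge that is not usable belongs to $L(W)$, and there are at least two outer edges. So the first statement follows from (a).

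Now let $r(W)\le k-|\bar W|$. Since $k-|\bar W|<|W|$, we can partition $W$ into exactly $k-|\bar W|$ nonempty sets of demand at most $C$. Adding the clients of $\bar W$ as singletons shows that $R(W)\le k-|\bar W|$. Every tight $k$-partition therefore has at least $|\bar W|$ blocks inside $\bar W$. Each client of $\bar W$ is then a block by itself, so no outer edge is usable.

(c) Every $k$-partition is tight. Hence $uv$ and $vw$ are linked whenever $v\notin W$ or $u,v,w\in W$, and we conclude as in Lemma 2.3. □

## 3. Fleets with spare capacity

In this section, the average vehicle has roughly enough room left for one more client of the largest demand.

**Condition (S).** The demands and $C$ are integers, $2D\le C$, and $d(N)<k(C-D+1)$.

**Lemma 3.1.** *Assume Condition (S). Let $S_1,\dots,S_k$ be sets of clients, each of demand at most $C$, which are disjoint except that one client may belong to two of them. Suppose that there are at least as many unassigned clients as empty sets. Then the unassigned clients can be distributed so that every set is nonempty and has demand at most $C$.*

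**Proof.** Put one client into each empty set, and add the others one at a time. If a client $y$ fits nowhere, then

$$k(C-d_y+1)\le\sum_{i=1}^k d(S_i)\le d(N)-d_y+D.$$

This gives $d(N)\ge k(C+1)-(k-1)d_y-D\ge k(C-D+1)$, a contradiction. □

**Lemma 3.2.** *Under Condition (S), any two adjacent edges are linked relative to $\emptyset$.*

**Proof.** This is clear for $k=1$. For $k\ge2$ and edges $uv$, $vw$, apply Lemma 3.1 with $S_1=\{u,v\}$, $S_2=\{v,w\}$ and the other sets empty. This is allowed since $n-3\ge k-2$. Then delete $v$ from both sets. □

From now on, $D'$ denotes the largest demand in $\bar W$.

**Theorem 3.3.** *Assume Condition (S). Let $2\le|W|\le n-1$ and $p=r(W)$. Then (1) induces a facet of CVRP if and only if*

(i) *$|\bar W|>k-p$;*

(ii) *for every $u\in W$, there is a partition of $W$ into $p$ sets of demand at most $C$ in which the set containing $u$ has demand at most $C-D'$; and*

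(iii) *the polytope of the instance with client set $W$ and $p$ vehicles has dimension $\binom{|W|}2-1$.*

**Proof.** Lemma 2.7 applies, by Lemma 3.2. Part (b) shows that (i) is necessary, so assume (i). By Lemma 3.1, every partition of $W$ into $p$ sets of demand at most $C$ extends to a $k$-partition. In particular, $R(W)=p$.

If (ii) fails for $u$, then the edge from $u$ to a client of demand $D'$ in $\bar W$ is not usable. So (ii) is also necessary, and we assume it.

We show that the outer edges form one class. For $p=k$, this is Lemma 2.7(c). Let $p<k$, so that $|\bar W|\ge2$. Take $u\in W$ and distinct $v,w\in\bar W$. Start with the partition given by (ii), add $v$ to the set containing $u$, and take $\{v,w\}$ as a further set. There remain $k-p-1$ empty sets and $|\bar W|-2\ge k-p-1$ unassigned clients. Applying Lemma 3.1 and deleting $v$ shows that $uv$ and $vw$ are linked. Now use Lemma 2.3(b).

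Let $P'$ be the polytope in (iii). The restriction of a tight tour to $E(W)$ is a tour of $P'$. Every tour of $P'$ arises in this way: extend its partition by Lemma 3.1 and append the added clients to the paths.

Each $a\in L(W)$ is constant on the outer edges, and all tight tours have the same number of outer edges. Therefore the restriction of $a$ to $E(W)$ defines a linear function that is constant on $P'$. Conversely, every such function, extended by zero, belongs to $L(W)$. By Lemma 2.7(a), inequality (1) induces a facet exactly when the only such functions are the multiples of $x(E(W))$. This is (iii). □

When a client of largest demand lies outside $W$ and any three clients fit in a vehicle, no dimension has to be computed.

**Corollary 3.4.** *In Theorem 3.3, assume also that $3D\le C$ and $D'=D$. Then (1) induces a facet if and only if (i) and (ii) hold.*

**Proof.** We show that (ii) implies (iii). Fix $u\in W$ and a partition as in (ii), and let $S$ be the set containing $u$. Any client of $W\setminus S$ can be moved into $S$ without exceeding $C$. No set becomes empty in such a move, because $p=r(W)$.

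If $S=\{u\}$, make one such move. Afterwards $d(S)\le2D\le C-D$. We may thus assume that $S$ contains a client $u'\neq u$ and that $d(S)\le C-D$.

For every other $w\in W$, the clients $u,u',w$ now lie in a common block of a $p$-partition of $W$. In the instance on $W$, relative to $\emptyset$, all edges at $u$ are therefore usable and lie in one class. Since $u$ is arbitrary, that instance has $z=0$ and $q=\rho=1$. Theorem 2.4 gives (iii). □

Condition (ii) asks the vehicles serving $W$ to have room for one outside client. When $|\bar W|\ge 2$, the hypothesis of [9] asks for room for two. The observation that an outside client which does not fit forces edge variables to zero is also behind the multistar inequalities of [2] and [13].

## 4. Divisible demands

We now allow any feasible fleet size, including one with no spare capacity, and restrict the demands.

**Condition (M).** Every demand divides $C$ and every larger demand, and $3D\le C$.

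The first lemma is the basic fact about bin packing with divisible sizes; see Coffman, Garey and Johnson [8].

**Lemma 4.1.** *Assume Condition (M). Let $X\subseteq N$, and let $c$ be a multiple of every demand in $X$ with $0\le c\le d(X)$. Then $X$ has a subset of demand exactly $c$.*

**Proof.** Select clients in nonincreasing order of demand while their total is below $c$. Both the total and $c$ are multiples of the next demand, so the total never exceeds $c$. □

**Lemma 4.2.** *Assume Condition (M). Let $t\ge1$ be an integer and let $\emptyset\ne T\subseteq X\subseteq N$, with $d(T)\le C$, $d(X)\le tC$ and $|X\setminus T|\ge t-1$. Then $X$ has a partition into $t$ nonempty sets of demand at most $C$, one of which contains $T$.*

**Proof.** If $d(X\setminus T)\ge(t-1)C$, use Lemma 4.1 to extract $t-1$ sets of demand $C$ from $X\setminus T$. The rest of $X$ contains $T$ and has demand at most $C$. Otherwise, Lemma 4.1 splits $X\setminus T$ into at most $t-1$ sets of demand at most $C$. Refine them into exactly $t-1$ nonempty sets and add $T$. □

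In particular, $r(W)=\lceil d(W)/C\rceil$. Put

$$p=\lceil d(W)/C\rceil,\qquad j=k-p,\qquad g=pC-d(W).$$

Let $H$ be the set of clients of demand $D'$ in $\bar W$. Call $Z\subseteq\bar W$ an *obstruction* if $|Z|\ge2$, $d(Z)>jC$, and $d_v+d_w>g$ for all distinct $v,w\in Z$.

**Theorem 4.3.** *Assume Condition (M), and let $2\le|W|\le n-1$. Then (1) induces a facet of CVRP if and only if*

(i) *$|\bar W|>j$;*

(ii) *$g\ge D'$; and*

(iii) *neither $H$ nor $\bar W$ is an obstruction.*

*If (i) holds, then $R(W)=p$.*

**Proof.** Any two adjacent edges $uv$, $vw$ are linked relative to $\emptyset$. For $n\ge k+2$, apply Lemma 4.2 with $X=N$ and $T=\{u,v,w\}$. For $n=k+1$, partition $N\setminus\{v\}$ into singletons. So Lemma 2.7 applies, and (i) is necessary. Assume (i) from now on.

If $j=0$, then $R(W)=p$ and $g\ge d(\bar W)$, so (ii) and (iii) hold. Moreover, (1) induces a facet by Lemma 2.7(a) and (c). Hence let $j\ge1$.

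Call $Y\subseteq\bar W$ *admissible* if

$$d(Y)\le g,\qquad d(\bar W\setminus Y)\le jC,\qquad |\bar W\setminus Y|\ge j.$$

**Claim 1.** *Every $T\subseteq\bar W$ with $d(T)\le g$ and $|\bar W\setminus T|\ge j$ is contained in an admissible set.*

*Proof.* If $d(\bar W\setminus T)\le jC$, take $Y=T$. Otherwise, Lemma 4.1 gives a subset of $\bar W\setminus T$ of demand $jC$, which has at least $j$ clients. Its complement $Y$ in $\bar W$ satisfies $d(Y)=d(\bar W)-jC\le g$, because $d(N)\le kC$. This proves the claim.

For an admissible $Y$, Lemma 4.2 partitions $W\cup Y$ into $p$ blocks and $\bar W\setminus Y$ into $j$ blocks. Claim 1 with $T=\emptyset$ thus gives $R(W)=p$, and all $k$-partitions of this form are tight. Conversely, in a tight $k$-partition, the clients of $\bar W$ in blocks meeting $W$ form an admissible set.

**Claim 2.** *Conditions (ii) and (iii) are necessary.*

*Proof.* If $g<D'$, no edge between $W$ and $H$ is usable, and Lemma 2.7(b) applies.

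Suppose that $Z\in\{H,\bar W\}$ is an obstruction. Every admissible $Y$ then contains exactly one client of $Z$. Moreover, $\bar W\setminus Y=Z\setminus Y$. This is trivial for $Z=\bar W$. For $Z=H$, both $d(H)$ and $jC$ are multiples of $D'$, so $d(H\setminus Y)=d(H)-D'\ge jC$. No other client then fits in $\bar W\setminus Y$.

Consequently $x(E(Z))=|Z|-1-j$ for every tight tour. The characteristic vector of $E(Z)$ lies in $L(W)$ and is not constant on the outer edges. The claim follows from Lemma 2.7(a).

**Claim 3.** *For every admissible $Y$, each $a\in L(W)$ is constant on $E(W)$ and constant on the outer edges of $E(W\cup Y)$.*

*Proof.* This is trivial if $|W\cup Y|=2$. Otherwise $|W\cup Y|\ge p+2$: this is clear for $p=1$, and for $p\ge2$ it follows from $|W|>3(p-1)$. By Lemma 4.2, any three clients of $W\cup Y$ lie in a common block of a tight $k$-partition. Lemma 2.3(a) proves the claim.

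Now assume (i)–(iii), and let $a\in L(W)$. By Claim 3 and Lemma 2.7(a), it remains to show that $a$ is constant on the outer edges.

*Case 1.* $d(\bar W)\le jC$. Take $u\in W$ and distinct $v,w\in\bar W$. By (ii) and Lemma 4.2, partition $W\cup\{v\}$ into $p$ blocks with $u,v$ together. By (i) and Lemma 4.2, partition $\bar W$ into $j$ blocks with $v,w$ together. Deleting $v$ from both partitions shows that $uv$ and $vw$ are linked. Apply Lemma 2.3(b).

In the remaining cases $d(\bar W)>jC$, so $|\bar W|>3j$. By Claim 1, any two clients of $\bar W$ with total demand at most $g$ lie in an admissible set.

*Case 2.* $d(\bar W)>jC$ and $g\ge2D'$. Claim 3 gives $a_{uv}=a_{vw}$ for all $u\in W$ and all distinct $v,w\in\bar W$. Hence $a$ is constant on the outer edges.

*Case 3.* $d(\bar W)>jC$ and $D'\le g<2D'$. By Lemma 4.1, split $\bar W$ into *bundles* of demand exactly $D'$ and a remainder $B$ with $d(B)<D'$. Put $s=jC/D'$, so that $s\ge3j$. Since $jC<d(\bar W)\le jC+g$, the number of bundles is $s+1$ or $s$.

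- If there are $s+1$ bundles, call them $U_0,\dots,U_s$, and put $Y_i=B\cup U_i$ for $i=0,\dots,s$.
- If there are $s$ bundles, then $B\ne\emptyset$. Call the bundles $U_1,\dots,U_s$, put $U_0=B$, and put $Y_i=U_i$ for $i=0,\dots,s$.

Let $U=U_0\cup\dots\cup U_s$. In both alternatives, $\bar W\setminus Y_i=U\setminus U_i$ has demand at most $jC$ and at least $s\ge j+2$ clients. Also, $d(Y_i)=d(\bar W)-jC\le g$ in the first alternative, and $d(Y_i)\le D'\le g$ in the second. So each $Y_i$ is admissible.

By Lemmas 4.2 and 2.3(a), the vector $a$ is constant on each $E(U\setminus U_i)$. Since $s\ge3$, these edge sets intersect pairwise and cover $E(U)$. Hence $a$ is constant on $E(U)$. Subtracting multiples of the characteristic vectors of the inner and of the outer edges, we may assume that $a=0$ on $E(W)\cup E(U)$.

By Claim 3, $a$ has a single value $\alpha_i$ on the outer edges of $E(W\cup Y_i)$. A tight tour with admissible set $Y_i$ has exactly $|Y_i|$ such edges, and its other edges lie in $E(W)\cup E(U)$. Therefore $|Y_i|\alpha_i$ does not depend on $i$. Every outer edge lies in $E(U)$ or in some $E(W\cup Y_i)$. It thus suffices to find one $i$ with $\alpha_i=0$.

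If some $U_i$ has at least two clients, then $E(Y_i)$ contains an edge of $E(U)$, and $\alpha_i=0$.

Suppose that every $U_i$ is a singleton. In the first alternative we would have $U\subseteq H$ and $d(H)>jC$, so $H$ would be an obstruction. Hence the second alternative holds, and $U=\bar W$. Since $\bar W$ is not an obstruction, it has distinct clients $v,w$ with $d_v+d_w\le g$. They lie in an admissible set, and Claim 3 gives $a_{uv}=a_{vw}=0$ for $u\in W$. Thus $\alpha_i=0$ for the index $i$ with $U_i=\{v\}$. □

**Corollary 4.4.** *Assume unit demands, an integer $C\ge3$, and $k<n\le kC$. Let $2\le|W|\le n-1$ and $p=\lceil|W|/C\rceil$. Then $x(\delta(W))\ge2p$ induces a facet of CVRP if and only if $|W|-p<n-k$ and one of the following holds:*

(a) *$|W|\le pC-2$;*

(b) *$|W|=pC-1$, and either $n<kC$ or $p=k$.*

**Proof.** The inequality $|W|-p<n-k$ is condition (i) of Theorem 4.3. If it fails, then either $R(W)>p$ and the face is empty, or $R(W)=p$ and the theorem shows that the face is not a facet.

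If it holds, then $R(W)=p$, and (ii) says that $g\ge1$. Given (ii), the set $H=\bar W$ is an obstruction exactly when $g=1$, $|\bar W|\ge2$ and $|\bar W|>jC$. As $n\le kC$, this means $|W|=pC-1$, $n=kC$ and $p<k$. □

Corollary 2.12 of [9] proves that case (a) gives a facet when $k\ge2$, $n\ge k+4$ and $|W|\le\frac{C}{C-1}(n-k-1)$. Case (b) resolves the question left open there. Its positive part parallels the results of [1] and [5] mentioned in Section 1.

Unit demands with $C=2$ and $n<2k$ fall under Theorem 3.3. Its condition (ii) then says that $|W|$ is odd, and in that case (iii) follows from Lemma 3.2 applied to the instance on $W$. For $C=2$ and $n=2k$, CVRP is the perfect matching polytope of the complete graph on $N$.

## 5. Complexity of the criterion

Recognizing facets among arbitrary inequalities is $D^P$-complete for the traveling salesman polytope (Papadimitriou and Wolfe [16]) and for the knapsack polytope (Chen and Zhu [6]). Here the inequality is restricted to the form (1). The demands and $C$ are integers throughout this section.

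Linear optimization over CVRP is strongly NP-hard even for $k=1$, so computing dimensions by repeated optimization gives no efficient test. Formula (2) avoids this obstacle.

**Theorem 5.1.** *The numbers $R(W)$, $\dim\mathrm{CVRP}$ and $\dim F_W$ can be computed in time $(nC)^{O(k)}$. In particular, for fixed $k$, one can decide in pseudopolynomial time whether (1) induces a facet.*

**Proof.** The *state* of an assignment of clients to sets $S_1,\dots,S_k$ is the list of triples $(d(S_i),|S_i\cap W|,|S_i\setminus W|)$. At most $((C+1)(n+1)^2)^k$ states respect the capacity. Dynamic programming over the clients finds all reachable states, even when some clients are preassigned or omitted. One run gives $R(W)$. A further $O(n^3)$ runs determine the usable edges and the links, and hence the classes.

From each block $S_i$ of a tight $k$-partition, select $\min\{2,|S_i\cap W|\}$ clients in $W$ and $\min\{2,|S_i\setminus W|\}$ clients in $\bar W$. By Lemma 2.3(a), these clients identify the classes of the inner and outer edges of $E(S_i)$. Together with the state, they determine the profile.

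There are $n^{O(k)}$ possible selections. Preassigning each of them in turn lists all profiles, and Gaussian elimination gives $\rho$. This computes $\Delta(W)$, and $\Delta(\emptyset)$ is computed in the same way. □

**Theorem 5.2.** *Deciding whether (1) induces a facet is both NP-hard and coNP-hard, even when $k=3$ and $\dim\mathrm{CVRP}=|E|-|V|$.*

**Proof.** The following problem is NP-complete [11, problem SP12]. Given positive integers $b_1,\dots,b_{2s}$ with sum $2\beta$, decide whether some $s$ of them add up to $\beta$. We may assume $s\ge3$.

Put $t=2\beta+1$. Create $2s$ *light* clients with demands $5t+b_i$ and five *heavy* clients with demand $D=6t$. Let $k=3$ and

$$C=5t(s+2)+2t+\beta.$$

Then $d(N)=2C+D$ and $4D\le C$, so Condition (S) holds. The instance is feasible by Lemma 3.1. Its polytope has dimension $|E|-|V|$ by Lemmas 3.2 and 2.7.

Let $X$ consist of the light clients and four heavy ones, so that $d(X)=2C$. A subset of $X$ with $h$ heavy clients and light clients indexed by $I$ has demand

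$$5t(|I|+h)+ht+\sum_{i\in I}b_i.$$

Since $h\le4$ and $\sum_{i\in I}b_i<t$, this equals $C$ exactly when $h=2$, $|I|=s$ and $\sum_{i\in I}b_i=\beta$. Hence $r(X)=2$ if the answer is yes, and $r(X)=3$ otherwise. We apply Corollary 3.4 to two sets.

First take $W=X$. If the answer is yes, (i) fails. If the answer is no, (i) holds. So does (ii), because Lemma 3.1 gives a 3-partition in which any prescribed $u\in W$ shares a block with the fifth heavy client. Thus (1) induces a facet exactly when the answer is no.

Next take $W=X\setminus\{v\}$, where $v$ is heavy. Any $s+2$ light clients fit in one vehicle, and the remaining $s+1$ clients of $W$ fit in another. Since $d(W)>C$, we have $r(W)=2$, and (i) holds. Condition (ii) says that, for each $u\in W$, the set $X$ splits into two sets of demand $C$ with $u$ and $v$ together.

This fails if the answer is no. If the answer is yes, there is a split with two heavy clients on each side, and permuting the heavy clients brings $v$ together with any given $u$. Thus (1) induces a facet exactly when the answer is yes. □

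Consequently, unless NP = coNP, no necessary and sufficient condition can provide polynomially checkable certificates for all facets of the form (1), or for all non-facets.

## 6. Two examples

In both examples $k=2$ and $d(N)=2C$. Every block is then full, so the two sets in Definition 2.1 must coincide.

In the first example, there are six clients of unit demand, $C=3$ and $W=\{1,2\}$. Inequality (1) reads $x_{12}\le1$. The tight partitions consist of $\{1,2,i\}$ and its complement, for $i=3,\dots,6$. Every edge is usable. The classes are $\{12\}$, $E(\bar W)$ and the four sets $\{1i,2i\}$. The four profiles are linearly independent, so $\Delta(W)=6-4=2$. Since $\Delta(\emptyset)=0$, the inequality does not induce a facet, in agreement with Corollary 4.4.

Now change the demands to $4,2,3,3,3,3$ and take $C=9$. The four partitions above become the only 2-partitions, and $\Delta(W)$ is still 2. Relative to $\emptyset$, the classes are $E(\bar W)$ and its complement, and the only profile is $(2,2)$. Hence $\Delta(\emptyset)=1$. The same face is now a facet, of a polytope of dimension 13 rather than 14.

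This instance also shows that condition (iii) of Theorem 3.3 cannot be omitted. Let $W$ consist of six clients with demands $40,20,30,30,30,30$, let $\bar W$ consist of three clients of unit demand, and take $C=91$ and $k=4$. Conditions (S), (i) and (ii) hold, but the polytope in (iii) is the 13-dimensional one just described.

In the second example, $C=6$, clients 1 and 2 have demand 3, six further clients have unit demand, and $W=\{3,4\}$. No block contains clients 1, 2 and a third client, so the hypothesis of [9] fails. Every edge is usable. There are three classes, namely $\{34\}$, $\{12\}$ and the set of all other edges, so Corollary 2.6 does not apply either.

The partition with the block $\{1,2\}$ has profile $(1,1,4)$, and all other tight partitions have profile $(1,0,5)$. Thus $\rho=2$ and $\Delta(W)=1$. Some tours are not tight, so $\Delta(\emptyset)=0$, and $x_{34}\le1$ induces a facet.
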